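# Computational Limits of Nested Model Selection in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when the oracle regret $\widetilde O(\sqrt{(K+d_{\ell^*})n})$ is attainable in linear contextual bandits with $K$ arm intercepts, if the true subspace, of dimension $d_{\ell^*}$, is an unknown member of a nested sequence. The recent algorithm SSC-UCB attains it for $d_{\ell^*}\le K$, and larger dimensions were left open. Assuming a hardness conjecture for non-Gaussian component analysis, we show that no polynomial-time algorithm extends this range to $K^{1+\varepsilon}$. Let $d=K^\omega$ with $\omega>1$. Already with three levels and well-conditioned i.i.d. contexts, keeping the oracle rate in dimension one costs a factor $\min\{\sqrt K,(d/K)^{1/10}\}$ in the full model, up to arbitrarily small powers of $K$. For the two-level problem, the same conjecture rules out efficiently combining logarithmic multi-armed regret with the oracle contextual rate when $1<\omega<2$. We also give, unconditionally, an efficient two-level algorithm for a known horizon with logarithmic multi-armed regret and contextual regret $\widetilde O(\sqrt{(d+K\sqrt d)n})$. It matches the conditional lower bound for $3/2\le\omega<2$ and the oracle rate for $\omega\ge2$.

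## 1 Introduction

A learner that does not know which features matter would like to perform as well as one that does. Anonymous (2026) studies this goal in the reward model

$$g_{i,t}=\mu_i+\langle\theta^*,\alpha_{i,t}\rangle+\eta_{i,t},\qquad i\in[K],\tag{1}$$

where $\theta^*$ lies in an unknown member of a known chain of subspaces. If the smallest such subspace has dimension $d_{\ell^*}$, an oracle that knows it has regret $\widetilde O(\sqrt{(K+d_{\ell^*})n})$. Their algorithm SSC-UCB guarantees $\widetilde O((K+d_{\ell^*})\sqrt{n/K})$ without this knowledge. Two questions remain.

- First, the two rates agree only for $d_{\ell^*}\lesssim K$. Anonymous (2026) lists the case $d_{\ell^*}>K$ as open.
- Second, SSC-UCB explores uniformly and pays order $\sqrt{Kn}$ when $\theta^*=0$. Its predecessor OSOM (Chatterji et al., 2020), whose guarantee Anonymous (2026) refutes, aimed for logarithmic regret there. It is not clear whether this goal is compatible with the oracle contextual rate.

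We show that both improvements would yield a polynomial-time test for a hidden non-Gaussian direction below its conjectured sample threshold.

**Motivating Example.** A platform displays one of $K$ items, and one coarse feature makes half of the items look slightly worse than the rest. These items also have long feature vectors. There may be a direction in which about one vector in $K$ is unusually large, and the items with these vectors may be the best ones. Such an item is available in a constant fraction of rounds, but a randomly explored item is rarely one of them. The learner must either find the direction from the unlabeled features or pay for a large amount of exploration.

Turning this example into a reduction raises two difficulties. The learner sees enough contexts for a spectral method to find the direction, if those contexts are fresh samples. We therefore draw them from a smaller fixed pool. The reduction must also produce rewards for adaptively chosen arms without knowing the direction. We generate all of these rewards from one rare sample that is correlated with it.

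**Contributions.** Let $d=K^\omega$ with $\omega>1$ fixed, and write the regret in the full model as $K^c\sqrt{(K+d)n}$. Both lower bounds assume Conjecture 1 and concern polynomial-time policies.

- With three levels, regret $\widetilde O(\sqrt{Kn})$ at the one-dimensional level forces $c\ge\min\{1/2,(\omega-1)/10\}$ (Theorem 3). The range in which SSC-UCB attains the oracle rate therefore cannot be enlarged by any power of $K$.
- With two levels, $1<\omega<2$, and context covariance at least $d^{-3/2}I$, logarithmic regret in the simple model forces $c\ge\min\{\omega-1,2-\omega\}/4$ (Theorem 4).
- With two levels and a known horizon, an efficient algorithm has logarithmic regret in the simple model and $c=\max\{0,2-\omega\}/4$, up to logarithms (Theorem 2). The second lower bound is thus tight for $3/2\le\omega<2$.
- We prove that low-degree polynomials fail throughout the range of Conjecture 1 (Proposition 1).

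## 2 Related Work

**Lower bounds for model selection.** Lattimore (2015) and Zhu & Nowak (2022) prove trade-offs for multi-armed and linear bandits. Their instances have about as many actions as parameters, so a benchmark containing $\sqrt{Kn}$ absorbs the loss. Marinov & Zimmert (2021) prove a trade-off for general policy classes, measured by cardinality rather than linear dimension. Anonymous (2026) proves the oracle lower bound at each level separately. None of these results excludes attaining $\sqrt{(K+d_{\ell^*})n}$ at all levels at once.

**Testing for a linear signal.** The strength of a linear signal can be estimated from order $\sqrt d$ labels (Kong & Valiant, 2018). Foster et al. (2019) brought this idea to model selection, and Muthukumar & Krishnamurthy (2022) combined it with data-adaptive exploration for the two-level problem. Kong et al. (2020) give upper and lower bounds for the related task of estimating the optimal value. Our algorithm uses this type of test. Its role here is to establish tightness.

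**Non-Gaussian component analysis.** The problem is due to Blanchard et al. (2006). Spectral algorithms and low-degree lower bounds were developed by Hopkins et al. (2016), Mao & Wein (2021), and Dudeja & Hsu (2022). Statistical query and sum-of-squares lower bounds are known for other choices of the hidden marginal (Diakonikolas et al., 2017; 2024).

**Average-case reductions.** We follow the approach of Berthet & Rigollet (2013). Gaussian cloning is taken from Brennan et al. (2018), and trying every sample as a guide to a sparse vector appears in Demanet & Hand (2014). Our reward simulator is a multivariate form of the idea behind fully adaptive Gaussian composition (Smith & Thakurta, 2022). The three-level instance uses the $2^{-K}$ selection effect from Proposition 1 of Anonymous (2026).

## 3 Problem Setup and Goals

In each of $n$ rounds the learner sees all $K$ contexts, chooses $A_t$, and receives the reward (1) of that arm. We assume $|\mu_i|\le1$, $\|\theta^*\|\le1$ and $\|\alpha_{i,t}\|\le1$. The noises are independent, centered, 1-sub-Gaussian, and independent of the contexts. We keep the context assumption of Anonymous (2026).

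**Assumption 1.** The contexts of each round are independent of one another and of the past. They have mean zero and a common covariance $\Sigma\succeq\rho_{\min}I$, where $\rho_{\min}>0$.

The regret is

$$R_n=\sum_{t\le n}\Big[\max_i\big(\mu_i+\langle\theta^*,\alpha_{i,t}\rangle\big)-\mu_{A_t}-\langle\theta^*,\alpha_{A_t,t}\rangle\Big].$$

We write $\Delta_i=\max_j\mu_j-\mu_i$.

**Definition 1 (Hierarchies).** The *two-level problem* has $V_0=\{0\}$ and $V_1=\mathbb R^d$. The *three-level problem* has $V_0=\{0\}$, $V_1=\mathbb R\times\{0\}$ and $V_2=\mathbb R\times\mathbb R^d$. The true level $\ell^*$ is the least $\ell$ with $\theta^*\in V_\ell$.

Our lower bounds use only *i.i.d. instances*. In these, the noise is standard Gaussian and all contexts are drawn independently from one finitely supported law satisfying Assumption 1. The policy may be given this law and the horizon. It is *efficient* if it runs in time polynomial in $K$, $d$, $n$ and the size of the support.

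We allow real arithmetic and exact Gaussian and uniform sampling. In asymptotic statements $d\to\infty$, and the other parameters are efficiently computable functions of $d$.

## 4 Why Computation Is an Obstacle

Let $S$ be a symmetric, finitely supported random variable with $\mathbb ES^2\le1/2$. Put $\tau^2=1-\mathbb ES^2$ and $\kappa=\max\{1,\mathbb ES^4\}$. Given $N$ vectors in $\mathbb R^d$, the task is to distinguish two hypotheses.

- **Null.** The vectors are independent $\mathcal N(0,I_d)$ samples.
- **Planted.** A unit vector $v$ is drawn uniformly. Given $v$, the vectors are independent copies of $(S+\tau Z)v+(I-vv^\top)z$, where $S$, $Z\sim\mathcal N(0,1)$ and $z\sim\mathcal N(0,I_d)$ are independent.

The two distributions share their first three moments.

**Conjecture 1.** Fix $\zeta\in(0,1)$ and suppose that

$$\max|S|^4\le d^{1-\zeta},\qquad N\kappa^2\le d^{2-\zeta}.\tag{2}$$

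Then no randomized polynomial-time test has error tending to zero under both hypotheses.

The first condition prevents detection from the sample norms. The second places $N$ below the spectral threshold $d^2/\kappa^2$. Mao & Wein (2021) conjecture hardness below this threshold for Bernoulli–Gaussian vectors, and for Bernoulli–Rademacher vectors with added Gaussian noise. We need the variant in which $S$ has two nonzero magnitudes. The constant noise $\tau$ excludes the known lattice methods (Zadik et al., 2022).

The usual evidence extends to this variant. The proof is in Appendix A.

**Proposition 1.** Under (2), uniformly over polynomials $f$ of degree at most $d^{\zeta/3}$ in the samples,

$$|\mathbb E_{\rm planted}f-\mathbb E_{\rm null}f|\le o(1)\sqrt{\operatorname{Var}_{\rm null}f}.$$

## 5 Algorithm

In the two-level problem, UCB (Auer et al., 2002) ignores the current contexts, so the contexts it selects are unbiased. They can be used for testing without forced exploration. We call the resulting algorithm BT-UCB, for blind testing.

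**Algorithm 1: BT-UCB**, with horizon $n$ and confidence $\delta\in(0,1)$.

1. Set $T_0=\lceil20\log(40d)\rceil$ and $H=\lceil4\log(4n/\delta)\rceil$.
2. Until a switch occurs, play an arm maximizing $\widehat\mu_i+2\sqrt{\log(8Kn/\delta)/n_i}$. Here $n_i$ and $\widehat\mu_i$ are its pull count and average reward. Unplayed arms have infinite index.
3. Divide these rounds into epochs with $T=T_0,2T_0,4T_0,\dots$. An epoch has $H$ trials, and a trial has three consecutive blocks of $T$ rounds.
4. In each trial, let $\widehat\Sigma$ average $\alpha_{1,t}\alpha_{1,t}^\top$ over the first block, and put $W=(\widehat\Sigma+(T_0/T)I)^{-1}$. Let $y_1,y_2$ average $g_{A_t,t}\alpha_{A_t,t}$ over the other two blocks. The trial is positive if $y_1^\top Wy_2>50\sqrt d/T$.
5. If more than half of an epoch's trials are positive, switch permanently to a fresh SupLinUCB learner on the features $(e_i,\alpha_{i,t})$.

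**Theorem 2 (Regret of BT-UCB).** In the two-level problem under Assumption 1, BT-UCB runs in polynomial time and satisfies the following with probability at least $1-\delta$. If $\theta^*=0$, then

$$R_n\le20\log(8Kn/\delta)\sum_{i:\Delta_i>0}\frac1{\Delta_i}.$$

If $\theta^*\neq0$, then

$$R_n=\widetilde O\Big(\sqrt{(d+K\sqrt d)\,n}\Big).$$

The hidden factor is polylogarithmic in $K,d,n,1/\delta$ and does not depend on $\rho_{\min}$. The proof is in Appendix B.

## 6 Lower Bounds

Both theorems are proved by one reduction in Appendix C.

**Theorem 3 (Three levels).** Assume Conjecture 1. Fix $\varepsilon>0$ and let $d^3\le n\le d^{O(1)}$. Suppose $B_1\ge\sqrt K$, $B_2\ge\sqrt d$, and

$$B_1B_2\le Kd^{1/2-\varepsilon},\qquad B_1^3B_2^5\le Kd^{3-\varepsilon}.\tag{3}$$

Then no efficient policy satisfies, for all large $d$,

$$\Pr\big(R_n\le B_{\ell^*}\sqrt n\big)\ge0.9$$

on every three-level i.i.d. instance with $\ell^*\in\{1,2\}$ and $\rho_{\min}\ge1/(16d)$.

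**Remark 1 (The threshold $d=K$).** Take $d=K^\omega$, $B_1=\widetilde O(\sqrt K)$ and $B_2=K^c\sqrt d$. Then (3) holds for some $\varepsilon$ whenever $0\le c<\min\{1/2,(\omega-1)/10\}$. The oracle rate is therefore excluded for every $\omega>1$. For $\omega\ge6$, the lower bound reaches $\sqrt{Kdn}$ up to arbitrarily small powers of $K$.

**Remark 2 (Conditioning and additive terms).** Taking traces shows that $\rho_{\min}\le1/(d+1)$ always holds here, so the instances have the largest possible $\rho_{\min}$ up to a constant. Since $n$ can be any large polynomial, allowing an additive regret term polynomial in $K$, $d$ and $1/\rho_{\min}$ does not help. There is no conflict with the gap-dependent bounds of Anonymous (2026), whose additive terms diverge as the subspace gap vanishes.

**Theorem 4 (Two levels with logarithmic regret).** Assume Conjecture 1. Fix $\varepsilon>0$ and let $d^3\le n\le d^{O(1)}$. Suppose $G\ge1$, $B\ge\sqrt d$, and

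$$B^2\le Kd^{1/2-\varepsilon},\qquad G^2KB^4\le d^{3-\varepsilon}.\tag{4}$$

Then no efficient policy satisfies the following for all large $d$. On every two-level i.i.d. instance with $\rho_{\min}\ge d^{-3/2}$, with probability at least $0.9$,

$$R_n\le G\sum_{i:\Delta_i>0}\frac1{\Delta_i}\quad\text{if }\theta^*=0,\qquad R_n\le B\sqrt n\quad\text{if }\theta^*\ne0.$$

**Remark 3 (Optimality of BT-UCB).** For polylogarithmic $G$ and $B=K^c\sqrt d$, condition (4) holds whenever $0\le c<\min\{\omega-1,2-\omega\}/4$. Under Conjecture 1, the best efficient contextual rate for $3/2\le\omega<2$ is therefore $d^{1/4}\sqrt{Kn}$, up to arbitrarily small powers of $K$. At $d=K^{3/2}$ this exceeds the oracle rate by $K^{1/8}$. The loss disappears at $d=K^2$.

## 7 Limitations

First, the lower bounds are conditional. We do not derive Conjecture 1 from its one-magnitude version, and low-degree bounds are evidence rather than proof of hardness. They fail to predict some other problems (Jia & Vijayaraghavan, 2026). Second, we do not decide whether a policy with unlimited computation can attain the oracle rates. Third, we do not match the exponent in Theorem 3, or the exponent in Theorem 4 for $\omega<3/2$.

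## 8 Conclusion

Under Conjecture 1, the number of arms marks the limit of efficient adaptation at the oracle rate over nested subspaces. Restoring logarithmic regret in the two-level problem also has a polynomial cost for $K^{1+\varepsilon}\le d\le K^{2-\varepsilon}$, and we determined its exponent for $d\ge K^{3/2}$.

## A Proof of Proposition 1

We use the Hermite expansion of Mao & Wein (2021). Let $h_j$ be the orthonormal Hermite polynomials, and put $c_j=\mathbb Eh_j(S+\tau Z)$. Then $c_0=1$, $c_2=0$, and $c_j=0$ for odd $j$.

Given $v$, the likelihood ratio of one sample is $\sum_jc_jh_j(\langle v,x\rangle)$. Under the null,

$$\mathbb E[h_j(\langle v,x\rangle)h_l(\langle v',x\rangle)]=\mathbf 1\{j=l\}\langle v,v'\rangle^j.$$

Put $D=d^{\zeta/3}$, and let $L^{\le D}$ be the projection of the full likelihood ratio onto polynomials of degree at most $D$. For independent uniform $v,v'$ and even $r\le D$, we have $\mathbb E\langle v,v'\rangle^r\le(D/d)^{r/2}$. Hence

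$$\|L^{\le D}\|^2=\sum_{j_1+\dots+j_N\le D}\mathbb E\langle v,v'\rangle^{j_1+\dots+j_N}\prod_ic_{j_i}^2\le\Big(1+\sum_{j\ge4}c_j^2(D/d)^{j/2}\Big)^N.$$

The Hermite generating function gives $\sqrt{j!}\,c_j=\mathbb E(S+\mathrm i\sqrt{1-\tau^2}\,Z)^j$. Put $\beta=d^{(1-\zeta)/4}$. For even $j\ge4$, we have $\mathbb ES^j\le\kappa\beta^{j-4}$ and $\mathbb EZ^j\le\sqrt{j!}$, so $|c_j|\le2^j\kappa\beta^{j-4}$.

Since $4\beta^2\sqrt{D/d}\to0$, the inner sum is eventually at most $512\kappa^2D^2/d^2$. Therefore $\|L^{\le D}\|^2\le\exp(512d^{-\zeta/3})=1+o(1)$. By Cauchy–Schwarz, the squared difference of the two expectations of $f$ is at most $(\|L^{\le D}\|^2-1)\operatorname{Var}_{\rm null}f$. ∎

## B Proof of Theorem 2

For the analysis, let UCB and the trials continue after the switch. Put $\nu=\theta^{*\top}\Sigma\theta^*\le1$.

**Lemma 1.** Condition on the history before a trial. If $\theta^*=0$, the trial is positive with probability at most $0.1$. If $T\nu\ge1500\sqrt d+T_0$, it is positive with probability at least $0.9$.

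*Proof.* Put $\lambda=T_0/T\le1$ and $\Sigma_\lambda=\Sigma+\lambda I$. The matrices $\Sigma_\lambda^{-1/2}(\alpha_{1,t}\alpha_{1,t}^\top+\lambda I)\Sigma_\lambda^{-1/2}$ are independent, with mean $I$ and norm at most $2/\lambda$. By Lemma 6, except with probability $2de^{-T_0/20}\le0.05$,

$$\tfrac12\Sigma_\lambda\preceq W^{-1}\preceq\tfrac32\Sigma_\lambda.$$

Condition on a first block for which this holds.

The arm $A_t$ is determined by the past. Thus $g_{A_t,t}\alpha_{A_t,t}$ has conditional mean $\Sigma\theta^*$. Its conditional covariance is at most $5\Sigma$, because mean rewards lie in $[-2,2]$ and the noise variance is at most one.

Write $W^{1/2}y_r=q+\xi_r$, where $q=W^{1/2}\Sigma\theta^*$. Given the history before its block, $\xi_r$ has mean zero and covariance at most $(10/T)I$. We have

$$y_1^\top Wy_2-\|q\|^2=\langle q,\xi_1\rangle+\langle q+\xi_1,\xi_2\rangle.$$

The two terms are uncorrelated, so the second moment is at most $20\|q\|^2/T+100d/T^2$.

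If $\theta^*=0$, then $q=0$, and Chebyshev's inequality bounds the probability of a positive trial by $0.04$. In the second case, the scalar inequality $s^2/(s+\lambda)\ge s-\lambda$ gives

$$\|q\|^2\ge\tfrac23(\nu-\lambda)\ge1000\sqrt d/T.$$

A negative trial then requires a deviation of at least $0.95\|q\|^2$, which has probability below $0.03$. ∎

*Proof of Theorem 2.* The variables $g_{A_t,t}-\mu_{A_t}$ are conditionally centered and sub-Gaussian with variance proxy $2$. By a union bound, all UCB confidence intervals hold except with probability $\delta/4$. On this event, each suboptimal arm satisfies $n_i\le1+16\log(8Kn/\delta)/\Delta_i^2$. It follows that $\sum_t\Delta_{A_t}$ is at most the first bound of the theorem, and is also $\widetilde O(\sqrt{Kn})$.

In either case of Lemma 1, the Azuma–Hoeffding inequality shows that an epoch's majority is wrong with probability at most $e^{-0.32H}\le\delta/(4n)$. If $\theta^*=0$, there is therefore no switch except with probability $\delta/4$. This proves the first claim.

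Suppose $\theta^*\ne0$. The first epoch with $T\nu\ge1500\sqrt d+T_0$ ends by round

$$t^*=12H(1500\sqrt d+T_0)/\nu.$$

Except with probability $\delta/4$, UCB is thus used for at most $\min\{n,t^*\}$ rounds. In each of them the regret is at most $\Delta_{A_t}+2\max_i|\langle\theta^*,\alpha_{i,t}\rangle|$.

These maxima are independent, lie in $[0,1]$, and have mean at most $\sqrt{K\nu}$. Except with probability $\delta/4$, their sum over $t\le\min\{n,t^*\}$ is at most

$$\sqrt{nt^*K\nu}+\sqrt{n\log(4/\delta)}=\widetilde O\big(d^{1/4}\sqrt{Kn}\big).$$

Lemma 7 with confidence $\delta/4$ bounds the remaining regret by $\widetilde O(\sqrt{(K+d)n})$. ∎

## C Proof of Theorems 3 and 4

**Parameters.** Fix $\varepsilon>0$. Let $K,n\le d^{O(1)}$ with $n\ge d^3$. Let $p\in(0,1]$ and $k=Kp$, and suppose that

$$B\ge\sqrt d,\qquad\sqrt{kd}\le m\le kd^{1/2-\varepsilon},\qquad B^2m^3\le kd^{3-\varepsilon}.\tag{5}$$

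The middle condition gives $k\ge d^{2\varepsilon}$. Substituting $m\ge\sqrt{kd}$ into the last condition gives $B^2\sqrt k\le d^{3/2-\varepsilon}$. Using $B^2\ge d$ in this inequality and in (5), we obtain

$$d^{2\varepsilon}\le k\le d^{1-2\varepsilon},\qquad m\le d^{1-\varepsilon},\qquad B^2\le d^{3/2}.\tag{6}$$

Put $\zeta=\varepsilon/20$ and define

$$h=d^{1/2-2\zeta},\quad J=\lceil d^\zeta\rceil,\quad b=\sqrt{Jh},\quad a=\frac{md^\zeta}{h},\quad N=\Big\lceil\frac{B^2kd}m\Big\rceil,$$

$$\Delta=\frac{20B}{\sqrt n},\qquad\psi=\frac{2\Delta}{\sqrt a},\qquad M=\frac m{\Delta^2}.$$

By (5) and (6),

$$\sqrt k\le a\le kd^{-17\zeta},\qquad a<b^2,\qquad N\ge kd,\qquad M\le n/400.$$

**The testing problem.** Let $S$ take each of the values $\pm\sqrt a$ with probability $1/(2k)$, each of $\pm b$ with probability $1/(2d)$, and $0$ otherwise. Then $\mathbb ES^2=a/k+b^2/d\to0$. For large $d$,

$$\max|S|^4\le4d^{1-2\zeta},\qquad\kappa\le\frac{2a^2}k,\qquad2N\kappa^2\le\frac{16B^2m^3d^{12\zeta-1}}k\le16d^{2-8\zeta}.$$

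Thus the problem with $2N$ samples satisfies (2).

**The bandit instances.** Call a pool $x_1,\dots,x_N\in\mathbb R^d$ *regular* if $\|x_j\|^2\le2d$ for all $j$ and $N^{-1}\sum_jx_jx_j^\top\succeq I/2$.

In each round, every arm is independently *marked* with probability $p$. A marked arm receives an independent uniform index $j\in[N]$ and an independent uniform sign $\xi$. Let $u$ be zero or a unit vector. We use two constructions.

| | Three levels ($p=1/2$) | Two levels |
|---|---|---|
| Unmarked context | $(1/2,\,0)$ | $0$ |
| Marked context | $(-1/2,\ \xi x_j/(2\sqrt d))$ | $\xi x_j/(2\sqrt d)$ |
| Intercepts | all zero | $\mu_1=\Delta$, others zero |
| $\theta^*$ | $(\Delta,\ 2\sqrt d\,\psi u)$ | $2\sqrt d\,\psi u$ |

For a regular pool, the contexts have norm at most one and satisfy Assumption 1 with $\rho_{\min}=p/(8d)$. Also $\|\theta^*\|^2\le17d\Delta^2\to0$, by (6) and $n\ge d^3$. The instances are therefore admissible for large $d$.

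In both constructions, an arm's mean reward is a *base reward* that does not depend on $u$, plus $\langle\psi\xi x_j,u\rangle$ if the arm is marked. Any two base rewards differ by at most $\Delta$.

**Lemma 2 (Reward simulation).** There is a polynomial-time procedure that receives $z\sim\mathcal N(\sqrt h\,u,I)$, but not $u$, and answers adaptive queries $w_1,w_2,\dots$ as long as $\sum_{s\le t}w_sw_s^\top\prec hI$. The queries may depend on earlier answers and on independent external randomness. Given these, the $t$-th answer has law $\mathcal N(\langle w_t,u\rangle,1)$.

*Proof.* Start with $y=\sqrt h\,z$ and $\Gamma=hI$. We maintain the invariant that $y\sim\mathcal N(\Gamma u,\Gamma)$, given the earlier answers and the external randomness.

A permitted query satisfies $\Gamma-ww^\top\succ0$, so $w^\top\Gamma^{-1}w<1$. Draw a fresh standard Gaussian $Z$, answer

$$r=w^\top\Gamma^{-1}y+\sqrt{1-w^\top\Gamma^{-1}w}\;Z,$$

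and update $y'=y-rw$ and $\Gamma'=\Gamma-ww^\top$.

Conditionally, $(y,r)$ is jointly Gaussian with $\mathbb Er=\langle w,u\rangle$, $\operatorname{Var}r=1$ and $\operatorname{Cov}(y,r)=w$. Hence $y'$ is independent of $r$, with mean $\Gamma'u$ and covariance $\Gamma'$. The invariant is preserved. ∎

**Lemma 3 (Gaussian pools).** With probability $1-o(1)$, a pool of independent standard Gaussian vectors is regular and satisfies, for all nonnegative integers $n_1,\dots,n_N$,

$$\Big\|\sum_jn_jx_jx_j^\top\Big\|\le3d\max_jn_j+15\log N\sum_jn_j.\tag{7}$$

*Proof.* Regularity follows from Lemma 5, applied to each vector and to the whole pool, because $d^{1+2\varepsilon}\le N\le d^{O(1)}$.

Next apply Lemma 5 to each set $E\subseteq[N]$ of size $r\geq1$, with $t^2=4r\log N$. The total failure probability is at most $\sum_{r\ge1}N^rN^{-2r}=o(1)$. Otherwise every such set satisfies

$$\Big\|\sum_{j\in E}x_jx_j^\top\Big\|\le3(d+r+4r\log N)\le3d+15r\log N.$$

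Summing over the sets $E_s=\{j:n_j\ge s\}$, for $1\le s\le\max_jn_j$, gives (7). ∎

**Lemma 4 (Reduction).** Assume (5) and fix either construction. Suppose an efficient policy has the following properties for all large $d$ and every regular pool.

1. If $u=0$, it pulls marked arms at most $M$ times with probability at least $0.85$.
2. If $\|u\|=1$, it has $R_n\le B\sqrt n$ with probability at least $0.9$.

Then Conjecture 1 is false.

*Proof.* **One run.** Given a regular pool and a vector $z$, generate contexts from the pool and run the policy. For an unmarked pull, return the base reward plus fresh standard Gaussian noise. For a marked pull, return the base reward plus the answer of Lemma 2 to the query $w=\psi\xi x_j$.

Stop with an *alarm* if a marked pull would make the number of marked pulls exceed $M$, or would violate $\sum ww^\top\prec hI$.

If $z\sim\mathcal N(\sqrt h\,u,I)$, Lemma 2 shows that this run has the law of the true interaction with parameter $u$, stopped by the same rule. We may therefore compute alarm probabilities in the true interaction.

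**Alarms are unlikely when $u=0$.** Suppose the pool satisfies (7). The number of times a given index is offered is binomial, with mean

$$\frac{nk}N\ge\frac{nm}{2B^2d}\ge\frac d2.$$

By Chernoff's inequality, every index is offered at most $2nk/N$ times, except with probability $Ne^{-d/6}$. If in addition there are at most $M$ marked pulls, (7) gives

$$\Big\|\sum ww^\top\Big\|\le\psi^2\Big(\frac{6dnk}N+15M\log N\Big)\le\frac{4m}a\big(2400+15\log N\big)<h.$$

The last step holds for large $d$ because $m/a=hd^{-\zeta}$. By property 1, the alarm probability is at most $0.15+o(1)\le1/4$.

**Alarms are likely when $u=v$.** Suppose $v$ is a unit vector and

$$\#\{j:|\langle x_j,v\rangle|\ge\sqrt a\}\ge N/(4k).\tag{8}$$

Call a marked arm *good* if $\xi\langle x_j,v\rangle\ge\sqrt a$. Its mean exceeds its base reward by at least $2\Delta$, so it beats every unmarked arm by at least $\Delta$.

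Each arm is good with probability at least $p/(8k)=1/(8K)$. A round therefore contains a good arm with probability at least $1-e^{-1/8}>1/9$. With probability $1-o(1)$, at least $n/10$ rounds do. If no alarm occurs on this event, then

$$R_n\ge\Delta(n/10-M)\ge1.95B\sqrt n.$$

By property 2, the alarm probability is at least $0.9-o(1)\ge3/4$.

**The test.** Given $2N$ samples, use the first $N$ as the pool. Output "planted" if the pool is not regular.

Otherwise, treat each remaining sample $x$ as follows. Draw independent standard Gaussian vectors $z'_1,\dots,z'_J$, with average $\bar z'$, and form

$$z_r=x/\sqrt J+z'_r-\bar z',\qquad r\in[J].$$

Perform one run with each $z_r$, using fresh contexts and randomness. Output "planted" if some $x$ produces at least $J/2$ alarms, and "null" otherwise. The test takes polynomial time.

If $x\sim\mathcal N(bu,I)$, the $z_r$ are jointly Gaussian with means $\sqrt h\,u$, identity covariances and zero cross-covariances. The $J$ runs are then independent given the pool.

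**Error under the null.** Condition on a pool satisfying Lemma 3. Every remaining sample is $\mathcal N(0,I)$, so each run raises an alarm with probability at most $1/4$. Hoeffding's inequality and a union bound give error at most $Ne^{-J/8}=o(1)$.

**Error under the planted law.** Given $v$, each pool vector independently satisfies $|\langle x_j,v\rangle|\ge\sqrt a$ with probability at least $1/(2k)$. Since $N/k\ge d$, (8) holds with probability $1-o(1)$. An irregular pool already produces the right answer, so condition on a regular pool satisfying (8).

Except with probability $e^{-N/(2d)}\le e^{-k/2}$, some remaining sample has latent value $S=b$. The first such sample has law

$$\mathcal N\big(bv,\ I-(1-\tau^2)vv^\top\big).$$

Its total variation distance from $\mathcal N(bv,I)$ equals the distance between $\mathcal N(0,\tau^2)$ and $\mathcal N(0,1)$. This is $o(1)$ because $\tau\to1$. The sample therefore produces at least $J/2$ alarms, except with probability $e^{-J/8}+o(1)$.

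Both errors tend to zero on a problem satisfying (2). ∎

*Proof of Theorem 3.* Suppose such a policy exists. Use the three-level construction with

$$k=K/2,\qquad B=B_2,\qquad m=20B_1B_2.$$

For large $d$, the hypotheses of the theorem imply (5) with $\varepsilon/2$ in place of $\varepsilon$. The instances have $\rho_{\min}=1/(16d)$. Their true level is one if $u=0$ and two otherwise. Property 2 is therefore the level-two guarantee.

Let $u=0$. Every round has an unmarked arm except with probability $n2^{-K}$, which is $o(1)$ by (6). On this event each marked pull has regret $\Delta$. Thus $R_n\le B_1\sqrt n$ allows at most $B_1\sqrt n/\Delta=M$ marked pulls. Property 1 follows, and Lemma 4 contradicts Conjecture 1. ∎

*Proof of Theorem 4.* Suppose such a policy exists. Use the two-level construction with

$$p=GK/B^2,\qquad k=GK^2/B^2,\qquad m=801GK.$$

By (4) and $B^2\ge d$, we have $GK\le G^2K\le d$, so $p\le1$. Also $\sqrt{kd}\le K\sqrt G\le m$. For large $d$, the two conditions in (4) give the two upper bounds in (5) with $\varepsilon/2$ in place of $\varepsilon$. The first condition also gives $\rho_{\min}=p/(8d)\ge d^{-3/2}$. Property 2 is the contextual guarantee.

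Let $u=0$. Every arm other than arm 1 has gap $\Delta$. With probability at least $0.9$, these arms are pulled at most $GK/\Delta^2$ times in total. Since $np\to\infty$, with probability $1-o(1)$ arm 1 is marked in at most $2np=800GK/\Delta^2$ rounds. On both events there are at most $M$ marked pulls. Property 1 follows, and Lemma 4 contradicts Conjecture 1. ∎

## D Technical Inequalities

**Lemma 5 (Davidson & Szarek, 2001).** Let $X$ be an $r\times d$ matrix of independent standard Gaussians, and let $t>0$. Its largest singular value exceeds $\sqrt r+\sqrt d+t$ with probability at most $e^{-t^2/2}$. If $r\ge d$, its smallest singular value is below $\sqrt r-\sqrt d-t$ with probability at most $e^{-t^2/2}$.

**Lemma 6 (Matrix Chernoff, from Corollary 5.2 of Tropp, 2012).** Let $Y_1,\dots,Y_T$ be independent positive semidefinite $d\times d$ matrices with mean $I$ and norm at most $R$. Then $\frac12I\preceq T^{-1}\sum_tY_t\preceq\frac32I$, except with probability at most $2d\,e^{-T/(10R)}$.

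**Lemma 7 (SupLinUCB; Chu et al., 2011, in the form of Lemma 6 of Anonymous, 2026).** In the setting of Section 3, consider a fresh SupLinUCB learner on the features $(e_i,\alpha_{i,t})\in\mathbb R^{K+d}$, with horizon $n$ and confidence $\delta'$. Conditional on its starting history, with probability at least $1-\delta'$, its regret over every prefix of at most $n$ rounds is at most $64\log(32K(n+1)/\delta')\sqrt{(K+d)n}$.
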